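\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=black]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Partial Derandomization of PPSZ for $k$-SAT by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Liu's partial derandomization of PPSZ. For fixed $k \ge 3$, this theorem bounds the deterministic time needed to solve a satisfiable $k$-CNF in terms of its number of solutions, and it attains the classical PPSZ bound when that number is \emph{sub-exponential}. The original proof relies on cuts in a labeled tree, the FKG inequality and an imported analytic lemma. Ours relies on one recursively defined polynomial that is \emph{convex in each coordinate}.
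\end{abstract}

\section{Introduction}

The $k$-SAT problem asks for a satisfying assignment of a CNF formula with $n$ variables and at most $k$ literals per clause. Its two classical randomized algorithms are Sch\"oning's random walk \cite{Sch99} and the PPSZ algorithm of Paturi, Pudl\'ak, Saks and Zane \cite{PPSZ05}. The random walk has a deterministic counterpart with essentially the same running time \cite{DGH02,MS11}.

PPSZ solves formulas with a unique solution in time $2^{(1-\lambda_k)n+o(n)}$, where $\lambda_k$ is the constant in Theorem~\ref{thm_main} below. Hertli extended this bound to all satisfiable formulas \cite{Her14}, and slightly better exponents have been obtained since \cite{Sch24,JC26}. Rolf derandomized the Unique case using limited independence \cite{Rol05}. Liu \cite{Liu20} simplified that derandomization by hashing and extended it to any number of solutions, at a price that grows with this number.

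As running times, these bounds are superseded by recent preprints that refute the Exponential Time Hypothesis \cite{Ope26,Cla26,MP26,Ring26}. Those works reach a far stronger conclusion by other means. For example, \cite{Cla26} combines the sparsification lemma \cite{IPZ01} with a recursive contraction of tensor networks (see the account in \cite{Maj26}), and the short proof in \cite{Ring26} also needs a sparsification lemma. We use none of these results.

In this paper we prove Liu's theorem in full, and our contribution is the simplicity of the proof. Beyond elementary probability and calculus, it needs only polynomial interpolation and the existence of a prime between $n$ and $2n$.

\subsection{Techniques and Main Result}

PPSZ assigns the variables one by one. A variable is \emph{forced} if a cheap test excludes its wrong value, and is \emph{guessed} otherwise. A deterministic algorithm can enumerate the guesses, so it only needs a short list of orders, one of which forces many variables.

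The difficulty is to bound the probability that a given variable is forced under a random order from the list. Following \cite{PPSZ05}, Liu does this in three steps:
\begin{enumerate}
\item Construct a labeled tree of clauses, and show that assigning the labels of any cut forces the root.
\item Bound the probability of such a cut using the FKG inequality, since different branches may share labels.
\item Quote a lemma of \cite{PPSZ05} to evaluate the resulting recurrence.
\end{enumerate}
The closest later treatment that we know of is Scheder's \cite[\S3]{Sch24}. It also works with labeled trees and cuts, and transforms the tree step by step toward an infinite tree with distinct labels.

We replace the first two steps by a polynomial with one real coordinate for each variable. Our forcing test is a bounded look-ahead, and the polynomial follows the same recursion as the test. This makes it immediate that a nonzero value at a $0/1$ point certifies forcing (Lemma~\ref{lem_certificate}). Shared labels merely produce higher powers of a coordinate, and the polynomial stays convex in that coordinate (Lemma~\ref{lem_convex}). Its expectation is therefore at least its value at the mean. The third step takes a few lines (Lemma~\ref{lem_constant}), because we need neither the exact limit of the recurrence nor its rate of convergence.

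The rest of the framework comes from earlier work. Flipping variables of a solution to find falsified clauses, the recurrence, and the idea of integrating its inverse function are from \cite{PPSZ05}. Orders with limited independence are from \cite{Rol05,Liu20}, and the halving argument for many solutions is the one used in \cite{Liu20}. We prove all that we need of them.

\begin{theorem}[Main Result; first proved in \cite{Liu20}]\label{thm_main}
Fix $k \ge 3$, and let
\[
\lambda_k = \sum_{j=1}^{\infty} \frac{1}{j(kj-j+1)}, \qquad
\rho(\delta) = -\delta\log_2\delta-(1-\delta)\log_2(1-\delta),
\]
with $\rho(0)=\rho(1)=0$. One deterministic algorithm, which is not given $\delta\in[0,1]$, finds a solution of every satisfiable $k$-CNF with $n$ variables and $2^{\delta n+o(n)}$ solutions in time
\[
2^{(1-\lambda_k+\lambda_k\delta+\rho(\delta))n+o(n)}.
\]
\end{theorem}

\section{Preliminaries}

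We first fix notation and then describe the version of PPSZ that we analyze.

\subsection{Notations}

Let $V$ be a set of $n\ge2$ Boolean variables. The \emph{literals} over $x\in V$ are $x$ and $\bar x$, and $\bar l$ is the negation of a literal $l$. \emph{Clauses} and \emph{assignments} are both sets of literals over distinct variables, and $V(C)$ is the set of variables of a clause $C$. The input $F$ is a set of clauses of size at most $k$, so $|F|=n^{O(1)}$. A \emph{solution} is an assignment to all of $V$ that shares a literal with every clause of $F$.

For a solution $\alpha$ and $X\subseteq V$, let $\alpha^X$ be $\alpha$ with its literals over $X$ negated. For an assignment $a$ and $A\subseteq V$, let $a|_A$ consist of the literals of $a$ over $A$.

Throughout, $k\ge3$ is fixed, $\lambda=\lambda_k$, and $\log$ has base two. We set
\[
d=\lfloor \log_k \log n\rfloor,
\]
so that $k^d\le\log n$, and $d\to\infty$ as $n\to\infty$.

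\subsection{The PPSZ Algorithm with Look-ahead}

Our test branches on the literals of a clause to a bounded depth, in the manner of \cite{MS85,DGH02}.

\begin{definition}\label{def_refutable}
No assignment is \emph{$0$-refutable}. For $j\ge1$, an assignment $a$ is \emph{$j$-refutable} if there is a clause $C\in F$ such that $a\cup\{l\}$ is $(j-1)$-refutable for every $l\in C$ with $\bar l\notin a$.
\end{definition}

Following the recursion decides $d$-refutability in time $n^{O(d)}$. The test is sound: \emph{a subset $a$ of a solution $\alpha$ is never $j$-refutable.} Indeed, every clause contains some $l\in\alpha$. This literal has $\bar l\notin a$ and $a\cup\{l\}\subseteq\alpha$, so induction on $j$ applies.

\begin{algorithm}[ht]
\caption{$\textsf{Modify}(F,\sigma,\beta)$}
\begin{algorithmic}[1]
\REQUIRE $k$-CNF $F$, permutation $\sigma$ of $V$, bit string $\beta$
\ENSURE a solution or $\bot$
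\STATE $a\gets\emptyset$
\FOR{each $x\in V$, in the order $\sigma$}
  \STATE \textbf{if} $a\cup\{\bar x\}$ is $d$-refutable \textbf{then} add $x$ to $a$
  \STATE \textbf{else if} $a\cup\{x\}$ is $d$-refutable \textbf{then} add $\bar x$ to $a$
  \STATE \textbf{else} add $x$ or $\bar x$ to $a$ according to the next bit of $\beta$ (return $\bot$ if none is left)
\ENDFOR
\RETURN $a$ if it is a solution, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def_forced}
Fix a solution $\alpha$ and a permutation $\sigma$. Let $x\in V$, and let $A$ be the set of variables that precede $x$. We call $x$ \emph{forced} if $\alpha^{\{x\}}|_{A\cup\{x\}}$ is $d$-refutable, and \emph{guessed} otherwise. Let $G(\alpha,\sigma)$ be the number of guessed variables.
\end{definition}

\begin{observation}\label{obs_decode}
$\textsf{Modify}(F,\sigma,\beta)$ returns $\alpha$ for some $\beta$ of length $G(\alpha,\sigma)$.
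\end{observation}
\begin{proof}
Let $\beta$ list the values of $\alpha$ on the guessed variables, in the order $\sigma$. Suppose $a=\alpha|_A$ when $x$ is reached. By soundness, the test does not exclude the correct value of $x$. It excludes the wrong value exactly when $x$ is forced, and otherwise $\beta$ supplies the correct value.
\end{proof}

\section{Derandomization for an Isolated Solution}

A set $T\subseteq V$ \emph{isolates} a solution $\alpha$ if no other solution contains $\alpha|_T$. The Unique case is $T=\emptyset$. Allowing any $T$ costs no extra work and prepares for the General case.

\begin{lemma}[Main Lemma]\label{lem_main}
Given $T\subseteq V$, one can deterministically construct a list $\Sigma_T$ of permutations of $V$ in time $n^{O(\log n)}$, with the following property. If $T$ isolates a solution $\alpha$ of $F$, then some $\sigma\in\Sigma_T$ has
\[
G(\alpha,\sigma)\le(1-\lambda)n+\lambda|T|+o(n),
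\]
where the $o(n)$ term depends only on $n$ and $k$.
\end{lemma}

We define the list in \S\ref{sec_list} and the polynomial in \S\ref{sec_poly}, and combine them in \S\ref{sec_proof}.

\subsection{A Short List of Permutations}\label{sec_list}

Take a prime $p\in[n,2n]$, and identify $V$ with a subset of $\mathbb F_p=\{0,\dots,p-1\}$. Let $H$ be the set of univariate polynomials over $\mathbb F_p$ of degree less than $k^d$. By interpolation, the values of a uniformly random $h\in H$ at any $k^d$ or fewer distinct points are independent and uniform. This is the standard construction of \cite{Jof74}.

Each $h\in H$ contributes one permutation $\sigma_h$ to $\Sigma_T$. It begins with the variables of $T$ and continues with the others in increasing order of the integer $h(x)$. The order within $T$ and all ties are settled by index. The list has $|H|\le(2n)^{\log n}$ entries.

\subsection{The Forcing Polynomial}\label{sec_poly}

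Suppose that $T$ isolates $\alpha$. Below, $X$ ranges over the nonempty subsets of $V\setminus T$. Since $\alpha^X$ is not a solution, we can fix a clause $C_X\in F$ that it falsifies. As $\alpha$ satisfies $C_X$, some variable of $C_X$ lies in $X$. Hence the set
\[
N(X)=V(C_X)\setminus(X\cup T)
\]
has at most $k-1$ elements. Define real polynomials in $z=(z_y)_{y\in V}$ by
\begin{equation}\label{eq_poly}
f_{X,0}(z)=0,\qquad
f_{X,j}(z)=\prod_{y\in N(X)}\Bigl(z_y+(1-z_y)\,f_{X\cup\{y\},\,j-1}(z)\Bigr),
\end{equation}
where an empty product equals $1$. They are used only in the analysis. Informally, the factor of $y$ says that either $y$ is already assigned, or flipping $y$ as well can be refuted.

\begin{lemma}\label{lem_certificate}
Let $T\subseteq A\subseteq V$, and let $z_y=0$ for all $y\notin A$. If $f_{X,j}(z)\ne0$, then $a=\alpha^X|_{A\cup X}$ is $j$-refutable.
\end{lemma}
\begin{proof}
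We use induction on $j$. The case $j=0$ is vacuous. For $j\ge1$ we check Definition~\ref{def_refutable} with the clause $C_X$. Let $l\in C_X$ be a literal over $y$ with $\bar l\notin a$. Since $\bar l\in\alpha^X$, we have $y\notin A\cup X$. Thus $y\in N(X)$ and $z_y=0$, so the factor of $y$ in \eqref{eq_poly} is $f_{X\cup\{y\},j-1}(z)$, and it is nonzero. By induction, $\alpha^{X\cup\{y\}}|_{A\cup X\cup\{y\}}=a\cup\{l\}$ is $(j-1)$-refutable.
\end{proof}

We compare \eqref{eq_poly} with the recurrence of \cite{PPSZ05}: for $r\in[0,1]$, let
\[
q_0(r)=0,\qquad q_j(r)=\bigl(r+(1-r)\,q_{j-1}(r)\bigr)^{k-1}\in[0,1].
\]

\begin{lemma}\label{lem_convex}
The polynomial $f_{X,j}$ has the following properties.
\begin{enumerate}
\item It involves fewer than $k^j$ coordinates, none of them indexed by $X$.\label{pp_local}
\item On $[0,1]^V$ it takes values in $[0,1]$, and it is non-decreasing and convex in each coordinate when the others are fixed.\label{pp_convex}
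\item $f_{X,j}(r,\dots,r)\ge q_j(r)$ for all $r\in[0,1]$.\label{pp_diag}
\end{enumerate}
\end{lemma}
\begin{proof}
All three hold for $j=0$. Let $j\ge1$, and apply the induction hypothesis to $g=f_{X\cup\{y\},j-1}$ in each of the at most $k-1$ factors $z_y+(1-z_y)g$.

Each factor involves at most $k^{j-1}$ coordinates, none indexed by $X$. This gives Property~\ref{pp_local}.

Each factor takes values in $[0,1]$. Since $g$ does not involve $z_y$, the factor is affine in $z_y$ with slope $1-g\ge0$. In any other coordinate, it is a constant plus a nonnegative multiple of $g$. So each factor is nonnegative, non-decreasing and convex in each coordinate. These three conditions pass to products, because $(uv)'=u'v+uv'$ and $(uv)''=u''v+2u'v'+uv''$. This gives Property~\ref{pp_convex}.

At $(r,\dots,r)$, each factor is at least $r+(1-r)q_{j-1}(r)$, which lies in $[0,1]$. This gives Property~\ref{pp_diag}.
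\end{proof}

\subsection{Proof of the Main Lemma}\label{sec_proof}

Choose $h\in H$ uniformly at random and use the order $\sigma_h$. Fix $x\notin T$ and write $f=f_{\{x\},d}$. Set $z_y=1$ if $h(y)<h(x)$, and $z_y=0$ otherwise. The variables preceding $x$ include $T$ and every $y$ with $z_y=1$. By Lemma~\ref{lem_certificate}, $x$ is forced whenever $f(z)\ne0$. Since $f(z)\le1$,
\[
\Pr[x\text{ is forced}]\ge\E[f(z)].
\]

Condition on $h(x)=i$ and put $r=i/p$. By Property~\ref{pp_local} and the choice of $H$, the coordinates involved in $f$ are now independent bits with mean $r$. Convexity in $z_y$ gives
\[
(1-r)\,f|_{z_y=0}+r\,f|_{z_y=1}\ \ge\ f|_{z_y=r}
\]
for all values of the other coordinates in $[0,1]$. So replacing these bits by the constant $r$, one at a time, never increases the expectation. Hence $\E[f(z)\mid h(x)=i]\ge f(r,\dots,r)\ge q_d(r)$. Averaging over $i$ gives
\begin{equation}\label{eq_forced}
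\Pr[x\text{ is forced}]\ \ge\ \frac1p\sum_{i=0}^{p-1}q_d(i/p).
\end{equation}
The right-hand side depends only on $n$ and $k$, and it remains to estimate it.

\begin{lemma}\label{lem_constant}
The right-hand side of \eqref{eq_forced} is at least $\lambda-o(1)$.
\end{lemma}
\begin{proof}
The map $u\mapsto(r+(1-r)u)^{k-1}$ is continuous and non-decreasing on $[0,1]$, so $q_j(r)$ increases with $j$ to a fixed point $q(r)$. For fixed $j$ and large $n$, the average in \eqref{eq_forced} is at least the corresponding Riemann sum of the polynomial $q_j$. Its lower limit is thus at least $\int_0^1q_j$ for every $j$, and so at least $\int_0^1q$ by monotone convergence.

Put $c=1/(k-1)$ and $s(u)=(1-u^c)/(1-u)\in[0,1]$ for $0\le u<1$. This is the slope of the chord of the concave function $u^c$ between $u$ and $1$, so $s$ is non-increasing. If $q(r)\le u<1$, the fixed-point equation $q(r)^c=r+(1-r)q(r)$ rearranges to
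\[
1-r=s(q(r))\ge s(u).
\]
Hence $q(r)>u$ for every $r$ in $(1-s(u),1]$, an interval of length $s(u)$. Measuring the area under $q$ by horizontal slices, and expanding $1/(1-u)$ as a geometric series, we get
\[
\int_0^1q(r)\,\mathrm dr\ \ge\ \int_0^1s(u)\,\mathrm du
=\sum_{j=1}^\infty\int_0^1u^{j-1}(1-u^c)\,\mathrm du
=\sum_{j=1}^\infty\Bigl(\frac1j-\frac1{j+c}\Bigr)=\lambda.\qedhere
\]
\end{proof}

Summing \eqref{eq_forced} over $x\notin T$, the expected number of forced variables is at least $\lambda(n-|T|)-o(n)$. Some $h$ forces at least this many, which proves Lemma~\ref{lem_main}.

\section{Partial Derandomization for the General Case}

To apply the Main Lemma we need a small isolating set.

\begin{lemma}\label{lem_isolate}
If $F$ has $S\ge1$ solutions, then some set of exactly $\lfloor\log S\rfloor$ variables isolates one of them.
\end{lemma}
\begin{proof}
Start with $T=\emptyset$ and all solutions. While at least two remain, add to $T$ a variable on which they disagree, and keep only those that give it the less frequent value (either value in a tie). Each step keeps at least one solution and at most half of them. After at most $\lfloor\log S\rfloor$ steps a single solution remains, and $T$ isolates it. Every superset of $T$ isolates it too, so we may enlarge $T$ to size $\lfloor\log S\rfloor\le n$.
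\end{proof}

The algorithm knows neither the size of $T$ nor the number of guesses. It tries all pairs of values, the cheapest first.

\begin{algorithm}[ht]
\caption{$\textsf{Solve}(F)$}
\begin{algorithmic}[1]
\REQUIRE $k$-CNF $F$
\ENSURE a solution, or $\bot$ if there is none
\FOR{each $(t,b)\in\{0,\dots,n\}^2$, in non-decreasing order of $\binom nt2^b$}
  \FOR{each $T\subseteq V$ of size $t$, each $\sigma\in\Sigma_T$ and each $\beta\in\{0,1\}^b$}
    \STATE \textbf{if} $\textsf{Modify}(F,\sigma,\beta)$ finds a solution \textbf{then return} it
  \ENDFOR
\ENDFOR
\RETURN $\bot$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $F$ have $S$ solutions, and put $t=\lfloor\log S\rfloor=\delta n+o(n)$. By Lemmas~\ref{lem_isolate} and~\ref{lem_main}, there are a solution $\alpha$, a set $T$ of size $t$ and a permutation $\sigma\in\Sigma_T$ with
\[
b:=G(\alpha,\sigma)\le(1-\lambda)n+\lambda t+o(n).
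\]
By Observation~\ref{obs_decode}, $\textsf{Solve}(F)$ returns a solution at the pair $(t,b)$ or earlier. It processes at most $(n+1)^2$ pairs, and by their ordering each takes time at most $\binom nt2^b\,n^{O(\log n)}$.

The binomial theorem gives $\binom nt(t/n)^t(1-t/n)^{n-t}\le1$, that is, $\binom nt\le2^{\rho(t/n)n}$. As $\rho$ is uniformly continuous on $[0,1]$, the total time is at most
\[
2^{\rho(t/n)n+(1-\lambda)n+\lambda t+o(n)}=2^{(1-\lambda+\lambda\delta+\rho(\delta))n+o(n)}.\qedhere
\]
\end{proof}

\section{Remarks}

The simplification does not come from a stronger inference rule. A witness for $d$-refutability uses at most $1+k+\dots+k^{d-1}\le\log n$ clauses, and the soundness argument needs only those clauses. A variable that is forced in our sense is therefore also forced under the rule of \cite{Her14,Liu20}, which looks for an implication from at most $\log n$ clauses. So Lemma~\ref{lem_main} bounds the number of guesses under that rule as well.

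As in \cite{Liu20}, the derandomization is partial. The term $\rho(\delta)$ pays for locating $T$, and the term $\lambda\delta$ pays for guessing all of its variables. Our argument does not remove either term.

\end{document}
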